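# Multiple Private Key Generation for Gaussian Sources: The Capacity Region to Within One Bit per Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of several users wishes to share with a base station a key that is hidden from the coalition of all other users, an untrusted helper and a wiretapper. Public discussion is interactive and unlimited, and private randomization is allowed. For every nonsingular jointly Gaussian source, we show that the capacity region differs from that of an explicit Gaussian multiple-access channel by at most half a bit per real dimension of each user, in either direction. The number of users is arbitrary and no Markov condition is needed. The proof rests on a new outer bound, which can improve on the cut-set bound by an unbounded amount.

Our bounds extend to several base stations and trusted helpers, provided that the wiretapper is independent of these given the users and the untrusted helper. The gap is bounded when the users are scalar and are jointly log-concave with the untrusted helper and the wiretapper. It is zero when these parties observe a finite linear source. Finally, for two correlated scalar Gaussian users whose sum is observed in weak noise, with no helper or wiretapper, we show that the inner bound of Zhou is not the capacity region.

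## I. Introduction

Maurer [1] and Ahlswede and Csiszár [2] showed that two parties can turn correlated observations into a secret key by public discussion. Csiszár and Narayan [3] determined the capacity of a single key for any number of terminals, including trusted and untrusted helpers. Nitinawarat and Narayan [4] obtained the multiterminal secret key capacity of Gaussian sources.

Much less is known when several keys are generated by users who distrust one another. Ye and Narayan [5] posed the problem for two users and a base station. Their bounds meet when the users are independent given a common function of their observations. Salimi, Salmasizadeh and Aref [6] studied one-way protocols and solved several Markov cases. Zhang *et al.* [7] added a helper and solved four models in which at most one user's key is hidden from the other user.

Zhou [8] treated mutual privacy for continuous sources and any number of users. His inner and outer bounds coincide when the users are independent given the helper, and he asked for the capacity region in general. Without that condition the bounds can be arbitrarily far apart, even for scalar Gaussian sources.

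In this paper we answer the question for all nonsingular Gaussian sources, up to a universal gap. The main difficulty is the converse. Strongly correlated users have a large amount of information in common, which should be useless for private keys. However, nonsingular Gaussian variables have no nontrivial common function, so the known outer bounds do not detect this loss.

Our remedy is to blur each user's observation with noise as strong as the error with which its adversaries can already estimate it. We prove that, for every protocol, disclosing all the blurred observations costs each key at most half a bit per dimension. After the disclosure, the remaining dependence among the users costs at most another half bit.

### A. Main Contributions

Firstly, we characterize the capacity region for nonsingular jointly Gaussian sources by inner and outer bounds that are at most one bit per real dimension of each user apart (Theorem 2). To our knowledge, no constant-gap characterization was known even for two scalar users.

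Secondly, we prove bounds for general sources with several base stations and trusted helpers, under a Markov condition on the wiretapper (Theorem 4). They give a constant gap for log-concave sources with scalar users. They give the exact region for conditionally independent users and for finite linear sources (Corollary 5). These distributional requirements do not apply to the base stations or the trusted helpers.

Thirdly, we examine two correlated scalar Gaussian users whose sum is observed in noise of small variance $\sigma^2$, with no helper or wiretapper (Theorem 3). A linear code with feedback from the base station beats the sum rate of [8]. For positive correlation, the largest possible gain is of order exactly $\sigma^2$.

### B. Organization of the Paper

Section II introduces the auxiliary variables, and Section III states the model and the results. Sections IV and V prove the general inner and outer bounds, and Section VI derives the other results from them. Section VII concludes. Two supporting proofs are in the appendices.

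### Notation

Logarithms are to base two. For a vector $x$, we write $x(\mathcal U)=\sum_{t\in\mathcal U}x_t$, and $x^+$ is its componentwise positive part. For random variables, $Y_{\mathcal U}=(Y_t)_{t\in\mathcal U}$. Superscripts on source variables denote i.i.d. blocks. The symbol $h$ denotes entropy with respect to the appropriate product of Lebesgue and counting measures.

## II. Decorrelation of the Users

### A. Preliminaries

User $t\in\mathcal T=\{1,\dots,T\}$ observes $Y_t$. Trusted node $j\in\mathcal L=\{1,\dots,L\}$ observes $V_j$. The untrusted helper observes $Z$ and the wiretapper observes $E$; either may be constant. Put
$$Y=Y_{\mathcal T},\qquad V=V_{\mathcal L},\qquad O_t=(Y_{\mathcal T\setminus\{t\}},Z,E).$$
Thus $O_t$ is the observation of the adversaries of user $t$. We assume the following throughout.

- **(A1)** Each component takes values in a finite set or a Euclidean space. The source has a joint density, and every collection of components has finite entropy $h$.
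- **(A2)** Either $L=1$, or $E-(Y,Z)-V$ is a Markov chain.

We use three known facts.

**Fact 1** (Slepian–Wolf [9]). Let $X_1,\dots,X_k,W$ have finite alphabets. Bin the sequences $X_i^n$ independently at random, at rates satisfying $\tilde R(\mathcal I)>H(X_{\mathcal I}|X_{\mathcal I^c},W)$ for all nonempty $\mathcal I$. Then they can be decoded from the bin indices and $W^n$ with vanishing average error probability. For one source over a finite field, a uniformly random linear map may replace the binning.

**Fact 2** ([10, Theorem 1], [8, Lemma 1]). Let $X$ have a finite alphabet and let $W$ be arbitrary. Let $M$ be the output of a universal$_2$ hash of $X^n$, at a fixed rate below $H(X|W)$. Then $D(P_{MW^n}\|U\times P_{W^n})\to0$ on average over the hash, where $U$ is the uniform distribution. Random binning and random linear maps are universal$_2$.

**Fact 3** ([11]). Quantize some or all arguments of a mutual information by nested finite partitions that generate the Borel sets. The quantized mutual information converges to the original one.

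### B. Cost and Residual Dependence

An *auxiliary variable* is a variable $J$ such that $J-(Y,Z)-(V,E)$ is a Markov chain and $I(Y,Z;J)<\infty$. Its *cost* to user $t$ is
$$\alpha_t=I(Y_t;J|O_t).$$
We call $J$ *local* if $J=(J_1,\dots,J_T)$ has finite or Euclidean components and $P_{J|YZ}=\prod_tP_{J_t|Y_t}$. In that case $\alpha_t=I(Y_t;J_t|O_t)$, and the *residual dependence* of user $t$ is
$$\beta_t=I(Y_t;O_t|J_t,Z).$$
These quantities are closely related to the tension region of Prabhakaran and Prabhakaran [12].

When $Y_t\in\mathbb R^{d_t}$ has finite second moments, our choice is
$$J_t=Y_t+N_t,\qquad N_t\sim\mathcal N(0,\Sigma_t),\qquad \Sigma_t=\mathbb E\,\mathrm{Cov}(Y_t|O_t),\tag{1}$$
where the noises are independent of each other and of the source. The matrix $\Sigma_t$ is nonsingular because $h(Y_t|O_t)$ is finite.

**Lemma 1.**

1. *If $(Y,Z,E)$ is jointly Gaussian, then (1) gives $\alpha_t\le d_t/2$ and $\beta_t\le d_t/2$.*
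2. *If $(Y,Z,E)$ has a log-concave density and all $d_t=1$, then (1) gives $\alpha_t\le 1/2$ and $\beta_t\le 3.09$.*
3. *If $(Y,Z,E)$ is uniform on a subgroup of a product of finite groups, then there are functions $J_t$ of $Y_t$ with $\alpha_t=\beta_t=0$.*

The proof is in Appendix A. The third claim includes all finite linear sources. None of the bounds depends on the number of users or the strength of their correlation. The choice (1) is in the spirit of the rule of Etkin, Tse and Wang [13], who split a signal at the noise level of the unintended receiver.

## III. Private Key Capacity Region

### A. The Cellular Model with an Untrusted Helper

Let $L=1$, so that a single base station observes $V^n$. All terminals except the wiretapper exchange public messages $\mathbf F=(F_1,F_2,\dots)$ in a fixed order. Each message is a function of its sender's sequence, its sender's private randomness and the earlier messages. The number of messages and their alphabets are finite but otherwise unrestricted. Afterwards user $t$ outputs a key $K_t$ in a finite set $\mathcal K_t$, and the base station outputs an estimate of every key.

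**Definition 1.** A vector $R\ge0$ is *achievable* if there is a sequence of protocols for which the probability that some estimate is wrong vanishes and, for every $t$,
$$D(P_{K_tO_t^n\mathbf F}\|U_{\mathcal K_t}\times P_{O_t^n\mathbf F})\to0,\qquad \liminf_{n\to\infty}\tfrac1nH(K_t)\ge R_t.$$
The *capacity region* $\mathcal C$ is the closure of the set of achievable vectors.

This is the cellular model of [8], with its untrusted helpers collected in $Z$. We have added the wiretapper's observation and, as in [6], private randomization.

We say that $\mathcal C$ is *within $(u,w)$ of* a region $\mathcal R$ if
$$R\in\mathcal C\ \Rightarrow\ (R-u)^+\in\mathcal R,\qquad\text{and}\qquad R\in\mathcal R\ \Rightarrow\ (R-w)^+\in\mathcal C.$$

For a centered jointly Gaussian source, regression on $(Y,Z)$ gives
$$V=\sum_tH_tY_t+H_0Z+N,\tag{2}$$
where $N\sim\mathcal N(0,\Sigma_N)$ is independent of $(Y,Z)$. Let $\mathcal M$ be the set of $R\ge0$ such that
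$$R(\mathcal U)\le\frac12\log\det\Big(I+\Sigma_N^{-1}\sum_{t\in\mathcal U}H_t\Sigma_tH_t^{\mathsf T}\Big)\qquad\text{for all }\mathcal U\subseteq\mathcal T.$$
This is the capacity region of a Gaussian multiple-access channel with input covariances $\Sigma_t=\mathrm{Cov}(Y_t|O_t)$. Write $d=(d_1,\dots,d_T)$.

**Theorem 2.** *For $L=1$ and every nonsingular jointly Gaussian source, $\mathcal C$ is within $(d/2,d/2)$ of $\mathcal M$.*

The proof is in Section VI-B. The base station is silent in the achievability proof, so arbitrary interaction gains at most $d_t$ bits for user $t$. For $T=1$, the theorem approximates the two-way wiretap key capacity of an arbitrary nonsingular vector Gaussian source.

The outer bound of [8] is the cut-set bound $R(\mathcal U)\le I(Y_{\mathcal U};V|Y_{\mathcal U^c},Z)$. To compare, let $Y_t=X+X_t$ for $t=1,2$ and $V=Y_1+Y_2+N$. Here $X,X_1,X_2,N$ are independent Gaussians with variances $\sigma^{-2},1,1,\sigma^2$. The cut-set bound permits $R_1=R_2=\log(1/\sigma)$. So does the expression in [5], since the users have no common function. But $\Sigma_t<2$, so Theorem 2 gives
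$$R_1+R_2\le\tfrac12\log(1+4/\sigma^2)+1=\log(1/\sigma)+O(1)\qquad(\sigma\to0).$$
Hence the cut-set bound overestimates even the pre-log factor.

The half bit on the achievability side of Theorem 2 cannot be reduced. Take $T=1$, $V=Y+N$ and $E=V+\eta N'$, with $N,N'$ standard Gaussians. Let $\mathrm{Var}\,Y\to\infty$ and $\eta\to0$. Then $\mathcal M\to[0,1/2]$, while the capacity is at most $I(Y;V|E)\to0$ [1], [2].

The next result looks inside the gap. Let $T=2$, let $Z$ and $E$ be constant, and let
$$V=Y_1+Y_2+N,\qquad N\sim\mathcal N(0,\sigma^2).\tag{3}$$
Here $(Y_1,Y_2)$ is a fixed pair of centered, jointly Gaussian scalars with correlation coefficient $\rho\in(-1,1)$, independent of $N$. The inner bound of [8] has the sum-rate constraint
$$R_1+R_2\le S^*:=I(Y;V)-I(Y_1;Y_2).$$
Let $C_{\rm sum}$ be the largest sum rate in $\mathcal C$, and let $-\lambda$ be the off-diagonal entry of $\mathrm{Cov}(Y)^{-1}$.

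**Theorem 3.** *For the source (3), the following hold.*

1. *If $\rho\ne0$, there is $c>0$ such that $C_{\rm sum}\ge S^*+c\sigma^2$ for all sufficiently small $\sigma$.*
2. *If $\rho>0$, then $C_{\rm sum}\le S^*+\frac12\log(1+\lambda\sigma^2)$.*
3. *If $\rho>0$ and $\lambda\sigma^2<1$, then $S^*$ is the sum capacity of protocols in which the base station is silent.*

The proof is in Section VI-C. For $\rho>0$ and small $\sigma$, the sum rate of [8] is therefore optimal without feedback, and feedback improves it by $\Theta(\sigma^2)$.

### B. Generalization to Several Base Stations and Trusted Helpers

Now let $L$ be arbitrary, and let $\mathcal A\subseteq\mathcal L$ be a nonempty set of base stations. Each base station must recover every key. The other nodes of $\mathcal L$ are trusted helpers: they may talk, and the keys need not be hidden from them. Definition 1 is unchanged.

A *cut* is a set $\mathcal B\subseteq\mathcal L$, possibly empty, that omits at least one base station. For $r\in\mathbb R^L$, put
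$$c_r(\mathcal B)=r(\mathcal B)-h(V_{\mathcal B}|V_{\mathcal B^c},Y,Z).$$
Let $\mathcal D$ be the compact polytope of all $r$ with $c_r(\mathcal L)=0$ and $c_r(\mathcal B)\ge0$ for every $\mathcal B\subseteq\mathcal L$. Define
$$g_J(\mathcal U,\mathcal B)=I(Y_{\mathcal U};V_{\mathcal B^c}|Y_{\mathcal U^c},Z,J)$$
and, for local $J$,
$$f_J(\mathcal U,\mathcal B)=\sum_{t\in\mathcal U}h(Y_t|O_t,J_t)-h(Y_{\mathcal U}|Y_{\mathcal U^c},V_{\mathcal B^c},Z,J).$$
Let $\mathcal P(J)$ be the set of $R\ge0$ for which some $r\in\mathcal D$ satisfies
$$R(\mathcal U)\le g_J(\mathcal U,\mathcal B)+c_r(\mathcal B)\quad\text{for all }\mathcal U\subseteq\mathcal T\text{ and all cuts }\mathcal B.\tag{4}$$
When $L=1$, the only cut is $\emptyset$ and the term $c_r$ disappears.

**Theorem 4.** *Assume (A1) and (A2).*

1. *Let $J$ be local. Suppose that $x\in\mathbb R^T$ and $r\in\mathcal D$ satisfy $x(\mathcal U)\le f_J(\mathcal U,\mathcal B)+c_r(\mathcal B)$ for all $\mathcal U$ and all cuts $\mathcal B$. Then $x^+\in\mathcal C$.*
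2. *For every auxiliary variable $J$ and every $R\in\mathcal C$, we have $(R-\alpha)^+\in\mathcal P(J)$.*

The two parts are proved in Sections IV and V. For two users, one base station and finite alphabets, the rates in the first part are essentially those of [5] and [6, Theorem 1]. The second part builds on the single-key converses of Renner and Wolf [14] and of Gohari and Anantharam [15], who condition on an extra variable and pay for it. Here one variable $J$ serves all keys simultaneously, and each key pays only for what its own adversaries did not already know.

**Corollary 5.** *Assume (A1) and (A2). For every local $J$, the region $\mathcal C$ is within $(\alpha,\beta)$ of $\mathcal P(J)$. In particular, the following hold.*

1. *If $(Y,Z,E)$ is jointly Gaussian and $J$ is given by (1), then $\mathcal C$ is within $(d/2,d/2)$ of $\mathcal P(J)$.*
2. *If $(Y,Z,E)$ is log-concave, the users are scalar and $J$ is given by (1), then $\mathcal C$ is within $(0.5,\,3.09)$ bits per user of $\mathcal P(J)$.*
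3. *If $Y_1,\dots,Y_T,E$ are independent given $Z$, then $\mathcal C=\mathcal P(J)$ with $J$ constant. If $(Y,Z,E)$ is uniform on a subgroup of a product of finite groups, then $\mathcal C=\mathcal P(J)$ with $J$ from Lemma 1. In both cases, if $|\mathcal A|=1$, the region consists of all $R\ge0$ such that*
$$R(\mathcal U)\le I(Y_{\mathcal U},V_{\mathcal B};V_{\mathcal B^c}|Y_{\mathcal U^c},Z,J)\quad\text{for all }\mathcal U\text{ and all cuts }\mathcal B.\tag{5}$$

No assumption on $V$ beyond (A1) and (A2) is needed. Taking $T=2$ and $L=1$, with $E$ and $J$ constant, in the third claim recovers the capacity result of [8].

## IV. Achievability Proof of Theorem 4

### A. Quantization and Choice of Rates

Let $\mathcal S=\{t:x_t>0\}$, which we may assume is nonempty, and put $C=(Y_{\mathcal S^c},Z,J)$. A hat denotes componentwise quantization by the $q$-th of a nested sequence of finite partitions generating the Borel sets.

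Let $X_1,\dots,X_k$ be distinct source components, and let $W$ consist of other source components and components of $J$. Then, as $q\to\infty$,
$$H(\hat X_1,\dots,\hat X_k|\hat W)-\sum_iH(\hat X_i)\ \to\ h(X_1,\dots,X_k|W)-\sum_ih(X_i).\tag{6}$$
Indeed, the left side equals $-\sum_iI(\hat X_i;\hat X_1,\dots,\hat X_{i-1},\hat W)$, so Fact 3 applies. The limit is finite, and (6) also holds with $W$ in place of $\hat W$.

Fix a small $\varepsilon>0$. For $t\in\mathcal S$ and $j\in\mathcal L$, set
$$\tilde R_t=H(\hat Y_t|O_t,J_t)-x_t+\varepsilon,\qquad \tilde r_j=r_j+H(\hat V_j)-h(V_j)+\varepsilon.$$
We claim that, for large $q$,
$$\tilde R(\mathcal U)+\tilde r(\mathcal B)>H(\hat Y_{\mathcal U},\hat V_{\mathcal B}|\hat Y_{\mathcal S\setminus\mathcal U},\hat V_{\mathcal B^c},\hat C)\tag{7}$$
for all $\mathcal U\subseteq\mathcal S$ and all cuts $\mathcal B$, not both empty. We also claim that
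$$\tilde r(\mathcal B)>H(\hat V_{\mathcal B}|\hat V_{\mathcal B^c},\hat Y,\hat Z)\quad\text{for all nonempty }\mathcal B\subseteq\mathcal L,\tag{8}$$
$$\tilde r(\mathcal L)\le H(\hat V|Y,Z)+(L+1)\varepsilon.\tag{9}$$
By (6) and the chain rule, the difference between the two sides of (7) tends to
$$f_J(\mathcal U,\mathcal B)+c_r(\mathcal B)-x(\mathcal U)+(|\mathcal U|+|\mathcal B|)\varepsilon\ \ge\ \varepsilon.$$
In the same way, (8) follows from $c_r(\mathcal B)\ge0$, and (9) follows from $c_r(\mathcal L)=0$. Fix such a $q$. All the rates are positive by (7) and (8).

### B. Coding Strategy

We use two stages, following the weak-to-strong secrecy conversion of Maurer and Wolf [16].

*First stage.* On a block of length $m$, each user draws $J_t^m$, and the components of $\hat C^m$ are published by their owners. Each $t\in\mathcal S$ publishes a bin index $M_t$ of $\hat Y_t^m$ at rate $\tilde R_t$. If $L\ge2$, each node $j$ publishes a bin index of $\hat V_j^m$ at rate $\tilde r_j$, and $M'$ denotes the collection of these indices. If $L=1$, then $M'$ is constant. Let $\Phi$ be the transcript of this stage.

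*Second stage.* Repeat the first stage independently on $k$ blocks, and put $n=mk$. Each $t\in\mathcal S$ applies two independent random binnings to $\hat Y_t^n$. The first has rate $2\varepsilon$ per source symbol, and its index $M_t''$ is published. The second has rate $x_t-(L+6)\varepsilon$, and its index is the key $K_t$. Users outside $\mathcal S$ have constant keys.

### C. Analysis of the Error Probability

By (7) and Fact 1, each base station $a$ can decode $\hat Y_{\mathcal S}^m$ from $(\hat V_a^m,\Phi)$ with vanishing error probability. If $L\ge2$, then (8) shows likewise that $\hat V^m$ can be decoded from $(M',\hat Y^m,\hat Z^m)$. By Fano's inequality, we can fix $m$ and the first-stage binnings so that
$$H(\hat Y_{\mathcal S}^m|\hat V_a^m,\Phi)\le m\varepsilon\quad\text{for all }a\in\mathcal A,\tag{10}$$
and, if $L\ge2$,
$$H(\hat V^m|M',Y^m,Z^m)\le m\varepsilon.\tag{11}$$
Now treat the blocks as i.i.d. symbols. By (10) and Fact 1, the index $M_t''$ allows every base station to recover $\hat Y_t^n$, and hence $K_t$, with vanishing error probability as $k\to\infty$.

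### D. Analysis of Secrecy

We first show that the trusted nodes reveal almost nothing about the users. If $L\ge2$, then $V-(Y,Z)-(E,J)$ is a Markov chain by (A2). Hence (9) and (11) give
$$\begin{aligned}I(M';Y^m,Z^m,E^m,J^m)&=H(M')-mH(\hat V|Y,Z)+H(\hat V^m|M',Y^m,Z^m)\\&\le(L+2)m\varepsilon.\end{aligned}$$
For $L=1$, this mutual information is zero.

The transcript $\Phi$ is a function of $(O_t^m,J^m,M',M_t)$. Therefore, for $t\in\mathcal S$,
$$\begin{aligned}H(\hat Y_t^m|O_t^m,\Phi)&\ge mH(\hat Y_t|O_t,J_t)-(L+2)m\varepsilon-m\tilde R_t\\&=m\big(x_t-(L+3)\varepsilon\big).\end{aligned}$$
The pair $(M_t'',K_t)$ has the smaller rate $m(x_t-(L+4)\varepsilon)$ per block. By Fact 2, it is asymptotically uniform and independent of $(O_t^n,\Phi^k)$ in divergence. The indices $M_s''$ with $s\ne t$ are functions of $O_t^n$. Thus the divergence in Definition 1 vanishes on average over the second-stage binnings.

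The sum of all error probabilities and divergences has vanishing mean, so it vanishes for some deterministic sequence of binnings. Other block lengths are handled by discarding fewer than $m$ samples. Letting $\varepsilon\to0$ gives $x^+\in\mathcal C$. ∎

## V. Converse Proof of Theorem 4

### A. Preliminaries

Fix a protocol of length $n$. In this section, boldface source symbols denote blocks of length $n$. Draw $\mathbf J$ memorylessly from $(\mathbf Y,\mathbf Z)$, independently of the terminals' private randomness.

The indicator of a partial transcript is a product of one factor for each terminal. Consequently, given the sources, $\mathbf J$ and the transcript so far, the private random variables are independent. The conditional law of each depends only on its owner's sequence and that transcript. This has two consequences.

- **(P1)** Given $F^{i-1}$ and its sender's sequence, $F_i$ is independent of all source sequences and of $\mathbf J$.
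- **(P2)** Given the sources, $\mathbf J$ and $\mathbf F$, the terminals' outputs are independent, and the law of each depends only on its owner's sequence and $\mathbf F$.

**Lemma 6.** *There is $r\in\mathcal D$, depending on the protocol, such that for all $\mathcal U\subseteq\mathcal T$ and $\mathcal B\subseteq\mathcal L$,*
$$I(\mathbf Y_{\mathcal U};\mathbf V_{\mathcal B^c}|\mathbf Y_{\mathcal U^c},\mathbf Z,\mathbf J,\mathbf F)\le n\big(g_J(\mathcal U,\mathcal B)+c_r(\mathcal B)\big).$$

*Proof.* Put $\mathbf W=(\mathbf Y,\mathbf Z,\mathbf J)$. Let $\mathcal I_{\mathcal B}$ index the messages sent by the nodes in $\mathcal B$, and define
$$nr_j=\sum_{i\in\mathcal I_{\{j\}}}I(F_i;\mathbf V|\mathbf W,F^{i-1})+h(\mathbf V_j|\mathbf V_1,\dots,\mathbf V_{j-1},\mathbf W,\mathbf F).$$
By (P1), messages of the users and the untrusted helper satisfy $I(F_i;\mathbf V|\mathbf W,F^{i-1})=0$. Hence
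$$nr(\mathcal L)=I(\mathbf F;\mathbf V|\mathbf W)+h(\mathbf V|\mathbf W,\mathbf F)=nh(V|Y,Z).$$
Using (P1) again, and the fact that conditioning reduces entropy,
$$\begin{aligned}nh(V_{\mathcal B}|V_{\mathcal B^c},Y,Z)&=\sum_{i\in\mathcal I_{\mathcal B}}I(F_i;\mathbf V_{\mathcal B}|\mathbf V_{\mathcal B^c},\mathbf W,F^{i-1})+h(\mathbf V_{\mathcal B}|\mathbf V_{\mathcal B^c},\mathbf W,\mathbf F)\\&\le nr(\mathcal B)-\sum_{i\in\mathcal I_{\mathcal B}}I(F_i;\mathbf V_{\mathcal B^c}|\mathbf W,F^{i-1}).\end{aligned}$$
Thus $r\in\mathcal D$, and
$$\sum_{i\in\mathcal I_{\mathcal B}}I(F_i;\mathbf V_{\mathcal B^c}|\mathbf W,F^{i-1})\le nc_r(\mathcal B).\tag{12}$$

Put $\mathbf C=(\mathbf Y_{\mathcal U^c},\mathbf Z,\mathbf J)$. Adding $F_i$ to the conditioning changes $I(\mathbf Y_{\mathcal U};\mathbf V_{\mathcal B^c}|\mathbf C,F^{i-1})$ by
$$\begin{aligned}\Delta_i&=I(F_i;\mathbf V_{\mathcal B^c}|\mathbf W,F^{i-1})-I(F_i;\mathbf V_{\mathcal B^c}|\mathbf C,F^{i-1})\\&=I(F_i;\mathbf Y_{\mathcal U}|\mathbf V_{\mathcal B^c},\mathbf C,F^{i-1})-I(F_i;\mathbf Y_{\mathcal U}|\mathbf C,F^{i-1}).\end{aligned}$$
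If the sender is a user or the untrusted helper, the first line and (P1) give $\Delta_i\le0$. If the sender is in $\mathcal B^c$, the second line gives the same conclusion. The remaining increments sum to at most $nc_r(\mathcal B)$, by the first line and (12). The initial value is $ng_J(\mathcal U,\mathcal B)$, which proves the lemma. ∎

### B. Converse Proof

Let $R$ be achievable, and let $\varepsilon_n\to0$ bound the error probability and all the divergences in Definition 1. Then $H(K_t|\mathbf O_t,\mathbf F)\ge\log|\mathcal K_t|-\varepsilon_n$. Since $\mathbf J-(\mathbf Y_t,\mathbf O_t)-(K_t,\mathbf F)$ is a Markov chain,
$$I(K_t;\mathbf J|\mathbf O_t,\mathbf F)\le I(K_t,\mathbf F;\mathbf J|\mathbf O_t)\le I(\mathbf Y_t;\mathbf J|\mathbf O_t)=n\alpha_t.\tag{13}$$

Fix $\mathcal U$ and a cut $\mathcal B$, and let $\mathbf C$ be as above. By (P2), the other users' keys are independent of $K_t$ given $(\mathbf O_t,\mathbf J,\mathbf F)$. Hence
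$$\begin{aligned}H(K_{\mathcal U}|\mathbf C,\mathbf F)&\ge\sum_{t\in\mathcal U}H(K_t|K_{\mathcal U\setminus\{t\}},\mathbf O_t,\mathbf J,\mathbf F)\\&=\sum_{t\in\mathcal U}H(K_t|\mathbf O_t,\mathbf J,\mathbf F)\ \ge\ \sum_{t\in\mathcal U}\big(\log|\mathcal K_t|-n\alpha_t-\varepsilon_n\big).\end{aligned}\tag{14}$$
The set $\mathcal B^c$ contains a base station, which estimates $K_{\mathcal U}$. By Fano's inequality, (P2) and data processing,
$$H(K_{\mathcal U}|\mathbf C,\mathbf F)\le I(\mathbf Y_{\mathcal U};\mathbf V_{\mathcal B^c}|\mathbf C,\mathbf F)+1+\varepsilon_n\sum_{t\in\mathcal U}\log|\mathcal K_t|.\tag{15}$$

Combine (14), (15) and Lemma 6, and divide by $n$. Pass to a subsequence along which $r$ converges in the compact set $\mathcal D$. We obtain a single $r\in\mathcal D$ such that
$$(R-\alpha)(\mathcal U)\le g_J(\mathcal U,\mathcal B)+c_r(\mathcal B)\quad\text{for all }\mathcal U\text{ and all cuts }\mathcal B.$$
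By the chain rule, $g_J$ is nondecreasing in $\mathcal U$. Applying the last inequality to $\{t\in\mathcal U:R_t>\alpha_t\}$ therefore gives $(R-\alpha)^+\in\mathcal P(J)$. Since $\mathcal P(J)$ is closed, this extends to all $R\in\mathcal C$. ∎

## VI. Proofs of the Remaining Results

### A. Proof of Corollary 5

For local $J$, the chain rule and the fact that conditioning reduces entropy give
$$\sum_{t\in\mathcal U}h(Y_t|O_t,J_t)\le h(Y_{\mathcal U}|Y_{\mathcal U^c},Z,J)\le\sum_{t\in\mathcal U}h(Y_t|J_t,Z).$$
It follows that
$$0\le g_J(\mathcal U,\mathcal B)-f_J(\mathcal U,\mathcal B)\le\beta(\mathcal U).\tag{16}$$
If $R\in\mathcal P(J)$, then $x=R-\beta$ satisfies the hypothesis of the first part of Theorem 4. Together with the second part, this shows that $\mathcal C$ is within $(\alpha,\beta)$ of $\mathcal P(J)$.

For conditionally independent observations, a constant $J$ has $\alpha=\beta=0$. The other cases follow from Lemma 1. Formula (5) is derived in Appendix B. ∎

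### B. Proof of Theorem 2

An invertible linear map at each user changes neither $\mathcal C$ nor $\mathcal M$, so we may assume $\Sigma_t=I$. Take $J$ from (1). For nonempty $\mathcal U$, put
$$P=\mathrm{Cov}(Y_{\mathcal U}|Y_{\mathcal U^c},Z)^{-1},\qquad G=H_{\mathcal U}^{\mathsf T}\Sigma_N^{-1}H_{\mathcal U},$$
where $H_{\mathcal U}$ concatenates the matrices $H_t$, $t\in\mathcal U$, from (2).

The inverse covariance of $Y_{\mathcal U}$ given $(Y_{\mathcal U^c},Z,J)$ is $I+P$. Given $V$ as well, it is $I+P+G$. The inverse covariance of $Y_t$ given $(O_t,J_t)$ is $2I$. Since $P$ and $G$ are positive semidefinite,
$$g_J(\mathcal U,\emptyset)=\tfrac12\log\det\big(I+G^{1/2}(I+P)^{-1}G^{1/2}\big)\le\tfrac12\log\det(I+G),$$
$$f_J(\mathcal U,\emptyset)=\tfrac12\log\det(I+P+G)-\tfrac12d(\mathcal U)\ge\tfrac12\log\det(I+G)-\tfrac12d(\mathcal U).$$
By Sylvester's determinant identity, $\frac12\log\det(I+G)$ is the bound defining $\mathcal M$.

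The first inequality gives $\mathcal P(J)\subseteq\mathcal M$. As $\alpha\le d/2$, the second part of Theorem 4 shows that $R\in\mathcal C$ implies $(R-d/2)^+\in\mathcal M$. If $R\in\mathcal M$, the second inequality lets us apply the first part of Theorem 4 with $x=R-d/2$. ∎

### C. Proof of Theorem 3

*Second claim.* If $\rho>0$, then $\lambda>0$. Let $J=Y_1+Y_2+N'$, where $N'\sim\mathcal N(0,1/\lambda)$ is independent of the source. The inverse covariance of $Y$ given $J$ is diagonal, so $I(Y_1;Y_2|J)=0$. The chain rule then gives $\alpha_1+\alpha_2=I(Y;J)-I(Y_1;Y_2)$. By Theorem 4,
$$C_{\rm sum}\le I(Y;V|J)+\alpha_1+\alpha_2=S^*+I(Y;J|V).\tag{17}$$
Finally, $I(Y;J|V)\le h(N'-N)-h(N')=\frac12\log(1+\lambda\sigma^2)$.

*Third claim.* Obtain $J$ instead by adding independent Gaussian noise of variance $1/\lambda-\sigma^2$ to $V$. The law of $(Y,J)$ is unchanged, and now $I(Y;J|V)=0$.

This $J$ is not an auxiliary variable in our sense, but Section V still applies when the base station is silent. In that case $(K_t,\mathbf F)$ is generated from $\mathbf Y$ alone, so (13)–(15) hold. Moreover, every sender is a user, so every $\Delta_i\le0$. Thus (17) bounds the sum rate by $S^*$.

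Conversely, for constant $J$ we have $f_J(\{1,2\},\emptyset)=S^*$ and
$$f_J(\{1\},\emptyset)+f_J(\{2\},\emptyset)-f_J(\{1,2\},\emptyset)=I(Y_1;Y_2|V,Z)\ge0.\tag{18}$$
So the sum constraint in the first part of Theorem 4 can be met with equality, and the base station is silent in that scheme.

*First claim.* User 1 will learn the noise $N$ through a Körner–Marton code [17]. It can then publish a variable that is correlated with $Y_2$ but independent of $V$. This reduces the users' mutual information at no cost to the base station.

Let $\kappa=\mathrm{Cov}(Y_1,Y_1+Y_2)/\sigma^2$ and $Q^*=\mathrm{sign}(Y_1-\kappa N)$. The variable $Y_1-\kappa N$ is uncorrelated with $V$, so $Q^*$ is independent of $V$. The correlation coefficient $\theta$ of $Y_1-\kappa N$ with $Y_2$ satisfies
$$\theta^2=\frac{\rho^2\,\mathrm{Var}\,Y_1}{\mathrm{Var}\,Y_1+\kappa^2\sigma^2},$$
which is at least a positive constant times $\sigma^2$ for $\sigma\le1$. Since $\mathbb E[Q^*\mathrm{sign}\,Y_2]=\frac2\pi\arcsin\theta$, Pinsker's inequality gives $I(Q^*;Y_2)\ge c\sigma^2$ for some $c>0$. Take $\sigma$ so small that also $h(Y_2|V)>h(N)+2$.

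Fix $\varepsilon\in(0,1/4)$. For a step size $\delta$ and an odd prime $p$, write $\bar X=\lfloor X/\delta\rfloor\bmod p$. Let $\tilde N$ be the representative of $\bar V-\bar Y_1-\bar Y_2$ in $(-p/2,p/2)$. Put
$$Q=\mathrm{sign}(Y_1-\kappa\delta\tilde N),\qquad \eta=h(N)-\log\delta.$$
Choosing first $\delta$ small and then $p$ large, we obtain $\eta>1$ and
$$H(\tilde N)\le\eta+\varepsilon,\qquad H(\bar V|Y)\ge\eta-\varepsilon,\qquad H(\bar Y_2|V,Q)\ge\eta+1-\varepsilon,\tag{19}$$
$$I(Q;Y_2)-I(Q;V)\ge c\sigma^2-\varepsilon.\tag{20}$$
These bounds are justified as follows.

- Before reduction modulo $p$, the integer $\tilde N$ is within $2$ of $N/\delta$. The first bound in (19) follows from $H(X)\le\frac12\log\big(2\pi e(\mathrm{Var}\,X+\frac1{12})\big)$, valid for integer-valued $X$.
- The other two bounds in (19) follow from $H(\lfloor X/\delta\rfloor\,|\,W)\ge h(X|W)-\log\delta$, lower semicontinuity of entropy as $p\to\infty$, and $H(Q)\le1$.
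- Inequality (20) holds because $\Pr\{Q\ne Q^*\}\to0$.

Let $\Gamma$ be a uniformly random matrix over $\mathbb F_p$ with $m$ columns and rate tending to $\eta+2\varepsilon$. The base station publishes $F_1=\Gamma\bar V^m$, and user 2 publishes $F_2=\Gamma\bar Y_2^m$. User 1 computes
$$F_1-F_2-\Gamma\bar Y_1^m=\Gamma\tilde N^m,$$
decodes $\tilde N^m$, and publishes the resulting estimate $F_3$ of $Q^m$. By (19) and Facts 1 and 2, we can fix matrices such that
$$\Pr\{F_3\ne Q^m\}\to0,\qquad I(F_2;V^m,Q^m)\to0,\qquad I(F_1;Y^m)\le4m\varepsilon+o(m).$$
For the last bound, apply Fact 2 to a set of rows of rate $\eta-2\varepsilon$, and bound the remaining rows by their rate.

The transcript $\Phi=(F_1,F_2,F_3)$ is a function of $(Y^m,V^m)$. By Fano's inequality, replacing $F_3$ by $Q^m$ changes entropies by $o(m)$. Therefore
$$\begin{aligned}I(\Phi;Y^m|V^m)&=H(F_2,F_3|V^m)\ge mH(Q|V)+H(F_2)-o(m),\\ I(\Phi;Y_1^m|Y_2^m)&\le H(F_1)+mH(Q|Y_2)-H(F_1|Y^m)+o(m),\\ I(\Phi;Y_2^m|Y_1^m)&\le H(F_1)+H(F_2)-H(F_1|Y^m).\end{aligned}$$
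The last line uses that $F_3$ is a function of $(F_1,F_2,Y_1^m)$.

Repeat this exchange independently. Apply the first part of Theorem 4 to the block source, with $J$ constant and the public variable $\Phi$ in the role of $Z$. By (18), we achieve the sum rate
$$\begin{aligned}&\tfrac1m\big[h(Y_1^m|Y_2^m,\Phi)+h(Y_2^m|Y_1^m,\Phi)-h(Y^m|V^m,\Phi)\big]\\&\quad=S^*+\tfrac1m\big[I(\Phi;Y^m|V^m)-I(\Phi;Y_1^m|Y_2^m)-I(\Phi;Y_2^m|Y_1^m)\big]\\&\quad\ge S^*+I(Q;Y_2)-I(Q;V)-8\varepsilon-o(1).\end{aligned}$$
Use (20), let $m\to\infty$, and then let $\varepsilon\to0$. ∎

## VII. Conclusion

For nonsingular Gaussian sources, the private key capacity region of the cellular model is, up to half a bit per dimension in either direction, the region of a multiple-access channel. The input covariance of each user is the error covariance left after its adversaries have estimated its observation. The same bounds give exact regions for conditionally independent users and finite linear sources, including trusted helpers under (A2).

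The exact Gaussian region remains open. Theorem 3 shows that any solution must account for messages from the base station, even for two scalar users. It is also open whether a constant gap persists for several trusted nodes when (A2) fails.

## Appendix

### A. Proof of Lemma 1

*First claim.* For the choice (1), the error covariance of $J_t$ given $O_t$ is $2\Sigma_t$. The Gaussian maximum entropy bound gives
$$\alpha_t=h(J_t|O_t)-h(N_t)\le d_t/2.$$
Furthermore, $h(Y_t|J_t,Z)\le h(N_t)$ and $h(Y_t|O_t,J_t)=h(Y_t|O_t)-\alpha_t$. Hence
$$\beta_t\le\tfrac12d_t+\big[\tfrac12\log\det(2\pi e\Sigma_t)-h(Y_t|O_t)\big].\tag{21}$$
Both bounds hold for every source with finite second moments. The bracket vanishes for Gaussian sources.

*Second claim.* We bound the bracket by a moment comparison of Berwald–Borell type; see [18] for related unconditional entropy bounds.

Let $p(y,o)$ be the upper semicontinuous log-concave density of $(Y_t,O_t)$. Put $S=\ln(Up(Y_t,O_t))$, where $U$ is independent and uniform on $(0,1)$. Then $(Y_t,O_t,S)$ has density $e^s$ on the convex set $\{s\le\ln p(y,o)\}$.

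Given $(O_t,S)=(o,s)$, the variable $Y_t$ is uniform on an interval of length $\ell(o,s)$. That interval contains the smallest maximizer of $p(\cdot,o)$. Using this maximizer as an estimator of $Y_t$, we get
$$\Sigma_t\le\tfrac13\mathbb E\ell^2,\qquad h(Y_t|O_t)\ge h(Y_t|O_t,S)=\mathbb E\log\ell.\tag{22}$$

The function $\ell$ is concave on its domain. Marginals of log-concave functions are log-concave [19], so $u\mapsto-\ln\Pr\{\ell\ge u\}$ is convex. Its generalized inverse $\varphi$ is concave, nondecreasing and positive on $(0,\infty)$. Moreover, $\ell$ has the law of $\varphi(\xi)$, where $\xi$ is a standard exponential variable.

The ratio $\varphi(\xi)/\xi$ is continuous and nonincreasing. Since $\varphi(\xi)/\varphi(1)$ lies between $1$ and $\xi$, the number $b=\exp\mathbb E\ln(\varphi(\xi)/\xi)$ is positive and finite. By continuity, $\varphi(\xi_0)=b\xi_0$ for some $\xi_0>0$. The monotonicity of $\varphi$ and of the ratio shows that $\varphi(\xi)$ always lies between $b\xi$ and $b\xi_0$.

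The function $\psi(u)=u^2-2(b\xi_0)^2\ln u$ decreases up to $b\xi_0$ and increases afterwards. Thus $\psi(\varphi(\xi))\le\psi(b\xi)$. When we take expectations, the logarithmic terms cancel, and
$$\mathbb E\ell^2\le2b^2=2e^{2\gamma}\,2^{2\mathbb E\log\ell},$$
where $\gamma=-\mathbb E\ln\xi$ is Euler's constant. By (22), the bracket in (21) is at most $\frac12\log\big(\frac{4\pi}3e^{1+2\gamma}\big)<2.59$.

*Third claim.* Let $\mathcal G$ be the subgroup. Let $\mathcal N_t$ be the group of all $y$ for which $\mathcal G$ contains the element with $y$ in position $t$ and the identity elsewhere. Let $J_t$ be the coset $Y_t\mathcal N_t$.

Given $O_t$, the variable $Y_t$ is uniform on one coset of $\mathcal N_t$. So $J_t$ is a function of $O_t$, which gives $\alpha_t=0$. The law of $Y_t$ given $O_t$ depends only on $J_t$, which gives $\beta_t=0$. ∎

### B. Proof of (5)

The right side of (5) equals $g_J(\mathcal U,\mathcal B)+I(V_{\mathcal B};V_{\mathcal B^c}|Y,Z)$. Every $r\in\mathcal D$ satisfies
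$$c_r(\mathcal B)\le c_r(\mathcal B)+c_r(\mathcal B^c)=I(V_{\mathcal B};V_{\mathcal B^c}|Y,Z).$$
Hence (4) implies (5).

Conversely, let $\mathcal A=\{a\}$ and let $R$ satisfy (5). Since $\beta=0$, we have $f_J=g_J$ by (16). Condition (4) therefore reads $r(\mathcal B)\ge\pi(\mathcal B)$ for all $\mathcal B\subseteq\mathcal L\setminus\{a\}$, where
$$\pi(\mathcal B)=\max_{\mathcal U}\Big[R(\mathcal U)-\sum_{t\in\mathcal U}h(Y_t|O_t,J_t)+h(Y_{\mathcal U},V_{\mathcal B}|Y_{\mathcal U^c},V_{\mathcal B^c},Z,J)\Big].$$
The bracket is supermodular in the pair $(\mathcal U,\mathcal B)$, so $\pi$ is supermodular. Condition (5) states that $\pi(\mathcal B)\le h(V_{\mathcal B}|Y,Z)$, and the right side is submodular. Both functions vanish at $\emptyset$.

Frank's separation theorem [20] states that if a supermodular function lies below a submodular one and both vanish at $\emptyset$, then some additive set function lies between them. We obtain $(r_j)_{j\ne a}$ such that
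$$\pi(\mathcal B)\le r(\mathcal B)\le h(V_{\mathcal B}|Y,Z)\qquad\text{for all }\mathcal B\subseteq\mathcal L\setminus\{a\}.$$
Choose $r_a$ so that $c_r(\mathcal L)=0$. If $a\notin\mathcal B$, the lower bound with $\mathcal U=\emptyset$ gives $c_r(\mathcal B)\ge0$. If $a\in\mathcal B$, the upper bound for $\mathcal B^c$ gives the same conclusion. Thus $r\in\mathcal D$, and (4) holds. ∎

## References

[1] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[3] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[4] S. Nitinawarat and P. Narayan, "Secret key generation for correlated Gaussian sources," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

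[5] C. Ye and P. Narayan, "The private key capacity region for three terminals," *Proc. IEEE ISIT*, 2004; arXiv:cs/0511051.

[6] S. Salimi, M. Salmasizadeh and M. R. Aref, "Rate regions of secret key sharing in a new source model," arXiv:1004.0799, 2010.

[7] H. Zhang, Y. Liang, L. Lai and S. Shamai, "Multi-key generation over a cellular model with a helper," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] L. Zhou, "Multiple private key generation for continuous memoryless sources with a helper," arXiv:2009.02852, 2020.

[9] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973. See also A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge, 2011, Ch. 10.

[10] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

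[11] R. M. Gray, *Entropy and Information Theory*, 2nd ed., Springer, 2011.

[12] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] R. Etkin, D. Tse and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[14] R. Renner and S. Wolf, "New bounds in secret-key agreement: The gap between formation and secrecy extraction," *Proc. EUROCRYPT*, 2003.

[15] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Part I," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[16] U. Maurer and S. Wolf, "Information-theoretic key agreement: From weak to strong secrecy for free," *Proc. EUROCRYPT*, 2000.

[17] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

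[18] A. Marsiglietti and V. Kostina, "A lower bound on the differential entropy of log-concave random vectors with applications," arXiv:1704.07766, 2017.

[19] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[20] A. Frank, "An algorithm for submodular functions on graphs," *Ann. Discrete Math.*, vol. 16, 1982.
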